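# Sublinear Classical and Quantum Algorithms for Matrix Games without a Simplex Player

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known algorithms that solve an $n\times n$ matrix game with bounded payoffs from about $n$ entries require one player to be on the simplex. We ask whether this is necessary. Let both players choose from the $\ell_q$ unit ball, where $1<q\le2$ and $1/p+1/q=1$. We estimate the value of the game in time $\tilde O(n+n^{4/p})$ and prove that the exponent is optimal. Hence near-linear time is possible at every constant accuracy if and only if $q\le 4/3$. The algorithm also returns a sparse vector that secures the value but may lie outside the ball. A quantum algorithm finds such a vector with $\tilde O(\sqrt n+n^{3/p})$ queries, which is optimal, so the square-root bound for this task holds exactly for $q\le6/5$. Writing down a strategy inside the ball takes $\tilde\Theta(n^{1+2/p})$ classical or $\tilde\Theta(n^{1+1/p})$ quantum queries. As an application, we solve an approximate Carathéodory problem for $\ell_q$-hulls.

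## 1 Introduction

**Motivations.** A matrix game has the form $\max_{x\in\mathcal X}\min_{y\in\mathcal Y}y^\top Ax$ with $A\in\mathbb R^{n\times d}$. For some domains, boundedness of the payoffs is enough to solve the game after reading about $n+d$ of the $nd$ entries. Grigoriadis and Khachiyan (1995) proved this for two simplices, and Clarkson, Hazan, and Woodruff (2012) for a Euclidean ball against a simplex. Li, Wang, Chakrabarti, and Wu (2021) treated an $\ell_q$ ball against a simplex for $1<q\le2$, both classically and with about $\sqrt n+\sqrt d$ quantum queries.

These results move one player from $\ell_1$ toward $\ell_2$ and keep the other fixed. *How far can both players move before the bounds $n+d$ and $\sqrt n+\sqrt d$ fail?*

Fix $q,r\in(1,2]$ with conjugate exponents $p,s$, and write $\mathbb B_q^d$ for the $\ell_q$ unit ball in $\mathbb R^d$. The $\ell_q$-$\ell_r$ game is
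$$\sigma:=\max_{x\in\mathbb B_q^d}\min_{y\in\mathbb B_r^n}f(x,y),\qquad f(x,y):=y^\top(Ax-b)+c^\top x. \tag{1}$$
We assume only that each term of the payoff is bounded:
$$\|A\|_{q\to s}\le1,\qquad \|b\|_s\le1,\qquad\|c\|_p\le1.$$
A vector $x$ secures the payoff $\phi(x):=\min_{y\in\mathbb B_r^n} f(x,y)=c^\top x-\|Ax-b\|_s$. The game of Li et al. (2021) is the endpoint $r=1$, $b=\mathbf 1$, $c=0$, where $\phi(x)=\min_iA_ix-1$ on the ball.

One might expect the bounds to fail at once. Take $q=r$ and $n=d$. Sampling column $j$ with probability $|x_j|/\|x\|_1$ gives an unbiased estimate of $Ax$ whose norm can be $n^{1/p}$. Stochastic mirror descent (Nemirovski et al. 2009) then takes time $O(n^{1+2/p}/\epsilon^2)$, which is superlinear in $n$ for every $q>1$. This is the best earlier bound we know, even for estimating $\sigma$.

**Contributions.** We use the following access to the game.

**Input model:** A query returns one entry of $A$, $b$, or $c$ at unit cost.

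**Quantum input model:** The same queries may be made in superposition.

We distinguish three outputs, each required with probability at least $2/3$:

- the *value*: a number within $\epsilon$ of $\sigma$;
- an *improper strategy*: a vector $x\in\mathbb R^d$, listed by its nonzero entries, with $\phi(x)\ge\sigma-\epsilon$;
- a *proper strategy*: such a vector in $\mathbb B_q^d$.

Throughout, $\tilde O$ hides factors $\mathrm{poly}(1/\epsilon,\log(nd))$, and constants may depend on $q$ and $r$.

**Theorem 1 (Main Theorem).** *For $q=r\in(1,2]$ and $n=d$, game (1) can be solved at the following costs.*

| Output | Classical time | Quantum queries |
|---|---|---|
| Value | $\tilde O(n+n^{4/p})$ | $\tilde O(\sqrt n+n^{3/p})$ |
| Improper strategy | $\tilde O(n+n^{4/p})$ | $\tilde O(\sqrt n+n^{3/p})$ |
| Proper strategy | $\tilde O(n^{1+2/p})$ | $\tilde O(n^{1+1/p})$ |

*For small constant $\epsilon$, all four bounds for strategies are optimal up to polylogarithmic factors. So are the classical value bound for $q\le4/3$ and the quantum value bound for $q\le6/5$. For $q>4/3$ and every $\beta>0$, there is a constant $\epsilon>0$ at which the value requires $\Omega(n^{4/p-\beta})$ classical queries.*

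For example, the value of an $\ell_{4/3}$-$\ell_{4/3}$ game can be estimated in time $\tilde O(n)$, although a proper strategy requires $\Omega(n^{3/2})$ queries. The one exponent we leave undetermined in the table is that of quantum value estimation for $q>6/5$. The algorithms also cover unequal exponents and dimensions (Theorems 2 and 3). We do not optimize their dependence on $\epsilon$.

Classically, we run mirror descent without writing down its iterates. We replace an iterate $x$ by a sample that keeps coordinate $j$ with probability about $|x_j|^{2-q}$. The reweighted sample has small Euclidean norm, and so does every row of $A$ restricted to its support. Each coordinate of the next gradient can therefore be estimated within $\tau$ from about $\tau^{-2}$ entries.

To draw the next sample, only a $\tau^{p-2}$ fraction of the coordinates must be estimated within $\tau$. This costs $n\tau^{p-4}$ at each scale $n^{-1/p}\lesssim\tau\le1$, which explains the threshold $p=4$.

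Quantumly, mean estimation and search reduce the cost per scale to $\sqrt n\,\tau^{p/2-3}$, and the threshold becomes $p=6$.

The lower bounds plant rank-one signals in random sign matrices. For the value, we hide one sign in a long chain of such matrices. We then expand the advantage of an adaptive algorithm as a sum over walks through the entries it reads.

**Related work.** Earlier work falls into two groups.

- *Games with a simplex player.* Besides the papers above, quantum algorithms include those of Li, Chakrabarti, and Wu (2019) and Bouland et al. (2023). Karmarkar, O'Carroll, and Sidford (2026) solve $\ell_1$-$\ell_1$ and $\ell_2$-$\ell_1$ games with $\epsilon^{-2/3}$ matrix-vector products, up to logarithms.
- *Euclidean problems.* Row-column sampling solves $\ell_2$-$\ell_2$ games in time about $(n+d)\|A\|_F^2/\epsilon^2$ (see Carmon et al. 2020), which can be quadratic under our normalization. Chen, Gilyén, and de Wolf (2024) obtain the exponents $2$ and $3/2$ for writing down a top eigenvector, also using a planted signal. Our strategy bounds at $q=2$ are analogous. Chakrabarti et al. (2026) prove near-quadratic classical lower bounds in the dimension for sampling from solutions of linear systems. They do not treat scalar outputs.

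Our sampler combines Maurey's empirical method (Pisier 1981), the $\ell_2$-sampling of Clarkson et al. (2012), and the idea of letting a random threshold set the precision of an estimate (Andoni, Krauthgamer, and Onak 2011). The value lower bound draws on Fourier growth of decision trees (Tal 2020) and on the use of integration by parts by Bansal and Sinha (2021). The quantum lower bound combines truncation of fractional queries (Cleve et al. 2009) with dimension counting (Farhi et al. 1999).

## 2 Preliminaries and Notations

**Preliminaries for quantum computing.** A quantum query maps $|i,j,z\rangle$ to $|i,j,z\oplus A_{ij}\rangle$, and likewise for $b$ and $c$. For quantum algorithms we count queries. Classical time counts real arithmetic operations, including powers. We use two known subroutines.

- *Mean estimation* (Kothari and O'Donnell 2023). Given a circuit generating a random variable of variance at most $V$, its mean can be estimated within $\tau$, with failure probability $\zeta$, using the circuit and its inverse $O((1+\sqrt V/\tau)\log(1/\zeta))$ times.
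- *Fixed-point amplification* (Yoder, Low, and Chuang 2014). If a circuit accepts with probability at least $a$, then $O(a^{-1/2}\log(1/\zeta))$ uses of it and its inverse prepare its normalized accepting state within error $\zeta$.

**Accessible vectors.** Call a vector $w$ *accessible* if, for every $j$, we can draw in time $\tilde O(1)$ a random variable with mean $w_j$ and variance $\tilde O(1)$. A coordinate can then be estimated within $\tau\le1$ in classical time $\tilde O(\tau^{-2})$, by a median of means, or with $\tilde O(\tau^{-1})$ quantum queries. We run all estimates and amplifications with failure probability $\zeta$, a sufficiently small inverse polynomial in $nd/\epsilon$.

**Notations.** Define $J_p(w)_j:=\mathrm{sgn}(w_j)|w_j|^{p-1}$. This is the gradient of $\frac1p\|w\|_p^p$, and $\|J_p(w)\|_q=\|w\|_p^{p-1}$. The mean value theorem and Hölder's inequality give
$$\|J_p(w)-J_p(w')\|_q\le(p-1)(\|w\|_p+\|w'\|_p)^{p-2}\|w-w'\|_p. \tag{2}$$
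For independent mean-zero vectors $X_j$ and $2\le s<\infty$, we use the inequality (Dümbgen et al. 2010)
$$\mathbb E\Big\|\sum_jX_j\Big\|_s^2\le(s-1)\sum_j\mathbb E\|X_j\|_s^2. \tag{3}$$
Our normalization implies $\|A^\top\|_{r\to p}\le1$. In particular, the rows $A_i$ lie in $\mathbb B_p^d$ and the columns lie in $\mathbb B_s^n$. We assume $0<\epsilon<1/2$.

## 3 A Sublinear Classical Algorithm for $\ell_q$-$\ell_r$ Games

Algorithm 1 produces a sparse substitute for $J_p(w)$ and an estimate of $\|w\|_p^p$. Algorithm 2 uses it for both players. Let $C,C'$ be sufficiently large constants, and set
$$\eta=\epsilon/C',\quad T=\lceil\eta^{-2}\rceil,\quad\delta=\eta^2/100,\quad\gamma=\delta/C,\quad K=C/\delta^3 .$$

**Algorithm 1: $\mathrm{Sparsify}_p(w)$, for accessible $w\in\mathbb R^d$ with $\|w\|_p\le2$.**

The *levels* are those numbers $\tau\in\{1,\frac12,\frac14,\dots\}$ that are at least $\gamma d^{-1/p}$. Put $\pi(\tau)=\min\{1,K\tau^{p-2}\}$.

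1. Set $\xi\leftarrow0$ and $N\leftarrow0$. Draw independent uniform $U_1,\dots,U_d\in(0,1]$.
2. For each $j\in[d]$, go through the levels with $U_j\le\pi(\tau)$ in decreasing order:
   - Compute an estimate $w_{j,\tau}$ of $w_j$ within $\gamma\tau$.
   - If $|w_{j,\tau}|\ge\tau$, set $\xi_j\leftarrow J_p(w_{j,\tau})/\pi(\tau)$, add $|w_{j,\tau}|^p/\pi(\tau)$ to $N$, and go to the next $j$.
3. Return $(\xi,N)$.

**Algorithm 2: Mirror descent with implicit iterates.**

1. Set $w_1=0\in\mathbb R^d$ and $w_1'=0\in\mathbb R^n$.
2. For $t=1,\dots,T$:
   - Compute $(\xi,N)\leftarrow\mathrm{Sparsify}_p(w_t)$ and $(\xi',N')\leftarrow\mathrm{Sparsify}_s(w'_t)$.
   - Set $\nu_t=\max\{1,N+\delta\}^{1/p}$ and $\nu'_t=\max\{1,N'+\delta\}^{1/s}$.
   - Store $\hat x_t=\xi/\nu_t^{p-1}$ and $\hat y_t=\xi'/(\nu'_t)^{s-1}$.
   - Define, without computing their entries,
$$w_{t+1}=w_t/\nu_t+\eta(A^\top\hat y_t+c),\qquad w'_{t+1}=w'_t/\nu'_t+\eta(b-A\hat x_t).$$
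3. Return $\hat x=\frac1T\sum_t\hat x_t$.

**Theorem 2.** *In time $\tilde O(n+n^{4/s}+d+d^{4/p})$ one can compute the value of (1) and an improper strategy $\hat x$ with $\tilde O(d^{2/p})$ nonzero entries. Moreover, $\|A(\hat x-\bar x)\|_s\le\epsilon$ for some proper strategy $\bar x$. A proper strategy can be written down in additional time $\tilde O(d^{1+2/p})$.*

The proof rests on the following lemma. It also applies to the other player, with $(A,c,p,s,d)$ replaced by $(A^\top,b,s,p,n)$.

**Lemma 1.** *With probability at least $1-\delta$, Algorithm 1 takes time $\tilde O(d+d^{4/p})$ and its output satisfies:*

*(a) $\|A(\xi-J_p(w))\|_s\le\delta$ and $|c^\top(\xi-J_p(w))|\le\delta$;*

*(b) $|N-\|w\|_p^p|\le\delta$;*

*(c) $\xi$ has $\tilde O(d^{2/p})$ nonzero entries, and $A\xi$ is accessible.*

*Proof.* For the analysis, draw all estimates $w_{j,\tau}$ in advance, independently of the $U_j$. They are all accurate except with probability $\delta/10$. Fix accurate values for them.

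Let $\tau_j$ be the largest level with $|w_{j,\tau}|\ge\tau$, and put $\tilde w_j=w_{j,\tau_j}$. If there is no such level, put $\tilde w_j=0$. In the first case,
$$\tau_j\le|\tilde w_j|\le3\tau_j,\qquad|\tilde w_j-w_j|\le2\gamma|w_j|.$$
The bound $3\tau_j$ holds because either the test at level $2\tau_j$ failed, or $\tau_j=1$ and $|w_j|\le2$. In the second case, $|w_j|\le3\gamma d^{-1/p}$. Thus $\|\tilde w-w\|_p\le7\gamma$ and $\|\tilde w\|_p\le3$. Writing $\tilde x=J_p(\tilde w)$ and using (2),
$$\|\tilde x-J_p(w)\|_q=O(\gamma),\qquad\big|\|\tilde w\|_p^p-\|w\|_p^p\big|=O(\gamma).\tag{4}$$

Since $\pi$ is nondecreasing, the loop reaches $\tau_j$ exactly when $U_j\le\pi(\tau_j)$. The $\xi_j$ are therefore independent, with $\mathbb E\xi_j=\tilde x_j$ and
$$\sum_j\operatorname{Var}\xi_j\le\sum_{j:\tilde w_j\ne0}\frac{|\tilde w_j|^{2p-2}}{K\tau_j^{p-2}}\le\frac{3^{p-2}}K\|\tilde w\|_p^p=O(1/K).$$
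By this bound and (3), each of
$$\|A(\xi-\tilde x)\|_s,\quad c^\top(\xi-\tilde x),\quad\|\xi-\tilde x\|_2,\quad N-\|\tilde w\|_p^p=\tilde w^\top(\xi-\tilde x)$$
has second moment $O(1/K)$. By Markov's inequality, all four have absolute value at most $\delta/2$ except with probability $\delta/10$. Together with (4), this proves (a) and (b). It also gives $\|\xi\|_2\le\|\tilde x\|_q+\delta=O(1)$.

Let $S$ be the support of $\xi$. We have $\Pr[j\in S]\le K|\tilde w_j|^{p-2}$, so Hölder's inequality gives
$$\mathbb E|S|\le K\|\tilde w\|_p^{p-2}d^{2/p},\qquad\mathbb E\sum_{j\in S}A_{ij}^2\le K\|\tilde w\|_p^{p-2}\|A_i\|_p^2=O(K).$$
These are sums of independent variables in $[0,1]$. By Chernoff's inequality, except with probability $\delta/10$ we have $|S|=\tilde O(d^{2/p})$ and $\sum_{j\in S}A_{ij}^2=\tilde O(1)$ for all $i$.

If $\xi\neq0$, choose $j\in S$ with probability $\xi_j^2/\|\xi\|_2^2$ and output $A_{ij}\|\xi\|_2^2/\xi_j$. This variable has mean $(A\xi)_i$ and second moment $\|\xi\|_2^2\sum_{j\in S}A_{ij}^2=\tilde O(1)$. This proves (c).

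Finally, the expected number of estimates at level $\tau$ is at most $dK\tau^{p-2}$. The expected time is $\tilde O(\sum_\tau d\tau^{p-4})=\tilde O(d+d^{4/p})$. The time exceeds $10/\delta$ times its expectation with probability at most $\delta/10$. The failure probabilities sum to less than $\delta/2$. ∎

We abort any call that exceeds its cost bound.

*Proof of Theorem 2.* There will be $2T+O(\log(1/\epsilon))$ calls to Algorithm 1. We first check that each has a valid input if the earlier calls succeeded. All calls then succeed with probability at least $9/10$.

Put $\nu_t^*=\max\{1,\|w_t\|_p\}$. By Lemma 1(b), $\nu_t^*\le\nu_t\le\nu_t^*+2\delta$. Hence
$$z_t:=w_t/\nu_t\in\mathbb B_p^d,\qquad x_t:=J_p(z_t)\in\mathbb B_q^d.$$
Define $y_t=J_s(w_t'/\nu_t')\in\mathbb B_r^n$ in the same way. By Lemma 1(a),
$$\|A(\hat x_t-x_t)\|_s,\quad|c^\top(\hat x_t-x_t)|,\quad\|A^\top(\hat y_t-y_t)\|_p\ \le\ \delta.\tag{5}$$
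Thus $g_t:=A^\top\hat y_t+c$ has $\|g_t\|_p\le3$, and $\|w_{t+1}\|_p\le1+3\eta\le2$.

Unrolling the recursion writes $w_{t+1}$ as a combination of $g_1,\dots,g_t$ with known coefficients in $[0,\eta]$. Each $g_k$ is accessible directly from the stored vector $\hat y_k$. So $w_{t+1}$ is accessible, and the cost of access does not compound over iterations. The same holds for $w'_{t+1}$.

*Regret.* Fix $x\in\mathbb B_q^d$ and let $D(z)=\frac1p\|z\|_p^p-z^\top x$. Then $D(0)=0$, $D\ge-1$, and $D$ is 2-Lipschitz on $\mathbb B_p^d$. If $\lambda\|w\|_p\ge1$, then
$$\tfrac{d}{d\lambda}D(\lambda w)\ge\|w\|_p\big((\lambda\|w\|_p)^{p-1}-1\big)\ge0.$$
Consequently $D(z_t)\le D(w_t/\nu_t^*)+4\delta\le D(w_t)+4\delta$. By (2),
$$D(w_{t+1})\le D(z_t)+\eta\,g_t^\top(x_t-x)+O(\eta^2).$$
Summing over $t$ gives
$$\frac1T\sum_tg_t^\top(x-x_t)\le\frac1{\eta T}+\frac{4\delta}\eta+O(\eta)=O(\eta).$$

Let $\bar x,\bar y$ be the averages of the $x_t,y_t$. By (5), and by the same argument for the other player, all feasible $x,y$ satisfy
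$$f(x,\bar y)-O(\eta)\le\frac1T\sum_tf(x_t,y_t)\le f(\bar x,y)+O(\eta).$$
Hence $\sigma-O(\eta)\le\phi(\bar x)\le\sigma$. By (5), $\|A(\hat x-\bar x)\|_s\le\delta$ and $|\phi(\hat x)-\phi(\bar x)|\le2\delta$. This proves the claims about $\hat x$.

*The value.* We estimate $\phi(\hat x)$. The term $c^\top\hat x$ is computed exactly. The vector $v=A\hat x-b$ is accessible, with $\|v\|_s\le3$. Call $\mathrm{Sparsify}_s(2^kv)$ for $k=-1,0,1,\dots$ until $N\ge1/2$ or $2^k\ge1/\delta$. If $N<1/2$, then $\|2^kv\|_s\le1$, so the next input is valid.

On stopping, $2^{-k}N^{1/s}$ is within $O(\delta)$ of $\|v\|_s$. If $N\ge1/2$, this follows from Lemma 1(b). Otherwise both numbers are at most $\delta$.

*A proper strategy.* Estimate every coordinate of every $z_t$ within $\delta d^{-1/p}$, in total time $\tilde O(d^{1+2/p})$. Apply $J_p$, average over $t$, and rescale into $\mathbb B_q^d$ if necessary. By (2), the result is within $O(\delta)$ of $\bar x$ in $\ell_q$. Since $\phi$ is 2-Lipschitz, it is a proper strategy. ∎

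## 4 A Sublinear Quantum Algorithm for $\ell_q$-$\ell_r$ Games

The quantum algorithm keeps Algorithm 2 and changes the implementation of Algorithm 1. It first searches for the coordinates that could enter the sample. It then estimates only those coordinates, with fresh randomness, so that the search does not bias the sample.

**Algorithm 3: Quantum implementation of $\mathrm{Sparsify}_p(w)$.**

1. Perform step 1 of Algorithm 1. Let $h=O(\log(nd/\epsilon))$ be sufficiently large.
2. For each level $\tau$, define a *test* that estimates $w_j$ within $\tau/8$ and accepts if the estimate has absolute value at least $3\tau/8$.
3. For each level $\tau$ and each $k=1,\dots,\lceil K\tau^{-2}\rceil$, form the bucket $G=\{j:(k-1)\tau^p<U_j\le k\tau^p\}$. Repeat $h$ times, or until $G$ is empty:
   - Amplify the test on the uniform superposition over $G$, with $a=1/(2|G|)$, and measure an index $j$.
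   - Remove $j$ from $G$. Test it again, and *mark* it if the test accepts.
4. Perform steps 2 and 3 of Algorithm 1 on the marked indices, using quantum mean estimation.

**Theorem 3.** *The value of (1), and an improper strategy with the properties in Theorem 2, can be computed with $\tilde O(\sqrt n+n^{3/s}+\sqrt d+d^{3/p})$ quantum queries. A proper strategy takes $\tilde O(d^{1+1/p})$ additional queries.*

*Proof.* At level $\tau$, call $j$ *heavy* if $|w_j|\ge\tau/2$ and *light* if $|w_j|<\tau/4$. The test accepts a heavy index, and rejects a light one, with probability at least $1-\zeta$.

At most $(8/\tau)^p$ indices are not light, and each index falls in a given bucket with probability at most $\tau^p$. By Chernoff's inequality, except with probability $\delta/10$, every bucket has size $\tilde O(1+d\tau^p)$ and contains at most $h$ indices that are not light.

While a heavy index remains in $G$, the acceptance probability is at least $1/(2|G|)$. The normalized accepting state then has weight at most $2|G|\zeta$ on light indices. Thus, except with total probability $\delta/10$, every such round removes an index that is not light, and every repeated test is correct on heavy and light indices. After $h$ rounds, all heavy indices in the bucket are marked, and no light index has been marked at this level.

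Suppose $j$ is unmarked. At every level with $U_j\le\pi(\tau)$ it belongs to a bucket, so $|w_j|<\tau/2$. With accurate estimates, Algorithm 1 would leave $\xi_j=0$. Couple the two algorithms by giving them the same independently drawn quantum estimates $w_{j,\tau}$. Their outputs then agree. The proof of Lemma 1 shows that (a)–(c) hold with probability at least $1-\delta$.

At level $\tau$ there are $\tilde O(\tau^{-2})$ buckets, and each costs $\tilde O(\sqrt{1+d\tau^p}/\tau)$ queries. At most $\tilde O(\tau^{-2})$ indices are marked at this level. Each has $|w_j|\ge\tau/4$, so its loop in step 4 ends by level $\tau/8$ and costs $\tilde O(1/\tau)$. The total is
$$\tilde O\Big(\sum_\tau\big(\sqrt d\,\tau^{p/2-3}+\tau^{-3}\big)\Big)=\tilde O(\sqrt d+d^{3/p}).$$
The proof of Theorem 2 now applies. In its last step, each coordinate costs $\tilde O(d^{1/p})$ quantum queries. ∎

## 5 Application: The Approximate Carathéodory Problem for $\ell_q$-Hulls

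Li et al. (2021) apply their games to sparse approximation in a convex hull. Without a simplex player, we can treat the larger *$\ell_q$-hull*
$$\mathcal H=\Big\{\sum_jx_ja_j:\|x\|_q\le1\Big\}$$
of vectors $a_1,\dots,a_d\in\mathbb R^n$. Distances below are in $\ell_s$.

**Corollary 1.** *Suppose $\mathcal H\subseteq\mathbb B_s^n$ and $b\in\mathbb B_s^n$. One can estimate $\mathrm{dist}(b,\mathcal H)$ within $\epsilon$, and find a linear combination of $\tilde O(d^{2/p})$ of the $a_j$ that is within $\epsilon$ of $\mathcal H$ and within $\mathrm{dist}(b,\mathcal H)+\epsilon$ of $b$. This takes time $\tilde O(n+d)$ if $q\le4/3$ and $s\ge4$. It takes $\tilde O(\sqrt n+\sqrt d)$ quantum queries if $q\le6/5$ and $s\ge6$.*

*Proof.* Let $A$ have columns $a_j$ and let $c=0$. Then $\|A\|_{q\to s}\le1$ and $\sigma=-\mathrm{dist}(b,\mathcal H)$. Apply Theorem 2 or 3 and output the coefficients $\hat x$. ∎

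## 6 Classical and Quantum Lower Bounds

Together with Theorems 2 and 3, the following result proves Theorem 1.

**Theorem 4.** *Fix $q=r\in(1,2]$ and let $n=d$. There is a constant $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$:*

*(i) Each of the three outputs requires $\Omega(n)$ classical or $\Omega(\sqrt n)$ quantum queries.*

*(ii) An improper strategy requires $\Omega(n^{4/p})$ classical or $\Omega(n^{3/p}/\log n)$ quantum queries.*

*(iii) A proper strategy requires $\Omega(n^{1+2/p})$ classical or $\Omega(n^{1+1/p}/\log n)$ quantum queries.*

*In addition:*

*(iv) For every $\beta>0$ there is a constant $\epsilon>0$ at which the value requires $\Omega(n^{4/p-\beta})$ classical queries.*

In the instances for (ii) and (iii), each unknown entry is a sign with bias about $n^{-1/p}$. One bit of information costs about $n^{2/p}$ classical or $n^{1/p}$ quantum queries. An improper strategy reveals about $n^{2/p}$ bits, and a proper strategy about $n$. Part (iv) needs a different argument, since the value reveals only a constant number of bits. The proofs are in the appendix.

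## 7 Conclusions

Near-linear time does not require a simplex player. For the value of $\ell_q$-$\ell_q$ games it is achievable at every constant accuracy exactly up to $q=4/3$, while a proper strategy has superlinear cost for every $q>1$. The following questions remain open.

- What is the quantum complexity of the value when $q>6/5$? Our bounds are $\Omega(\sqrt n)$ and $\tilde O(n^{3/p})$.
- What are the optimal exponents for all unequal $q,r$ and all aspect ratios, and what is the optimal dependence on $\epsilon$?

## Appendix A. Lower Bounds for Strategies: Proof Details

All instances have $c=0$ and are padded with zero rows and columns to size $n\times n$. We take $n$ sufficiently large.

*Proof of Theorem 4(i).* Let $b=e_1$. The value is $-1$ for $A=0$ and $0$ for $A=\pm e_1e_j^\top$. In the latter cases, a strategy must satisfy $\pm x_j>0$.

Suppose an algorithm makes $o(n)$ classical or $o(\sqrt n)$ quantum queries. Then for some $j$, its output distributions on these three inputs are within $o(1)$ in total variation. This follows by averaging in the classical case, and by the hybrid argument of Bennett et al. (1997) in the quantum case. The algorithm cannot succeed on all three inputs. ∎

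For the other parts we need a bound on noise. The Riesz–Thorin theorem gives
$$\|Z\|_{q\to p}\le(\max_{ij}|Z_{ij}|)^{1-2/p}\,\|Z\|_{2\to2}^{2/p}.\tag{6}$$
Suppose $Z\in[-2,2]^{m\times m}$ has independent mean-zero entries. The standard spectral bound (Vershynin 2018, Theorem 4.4.5) and (6) give an absolute constant $C_0\ge2$ such that, with probability $1-o(1)$,
$$\|Z\|_{2\to2}\le C_0\sqrt m,\qquad\|Z\|_{q\to p}\le C_0m^{1/p}.\tag{7}$$

**Lemma 2.** *Let $v\in\{\pm1\}^m$ be uniform and $0<\rho\le1/2$. Given $v$, let $W\in\{\pm1\}^{m\times m}$ have independent entries with $\mathbb EW_{ij}=\rho v_j$. Suppose an algorithm makes $Q$ queries to $W$ and outputs a set $G\subseteq\{\pm1\}^m$ of density at most $e^{-I}$ that contains $v$ with probability at least $1/2$. If $I/\log m$ is sufficiently large, then $Q=\Omega(I/\rho^2)$ classically and $Q=\Omega(I/(\rho\log m))$ quantumly.*

*Proof.* In the classical case, compare the joint law of $v$ and the transcript with its law at $\rho=0$. Each new query adds at most $\rho^2$ to the relative entropy. At $\rho=0$ the success probability is at most $e^{-I}$. Data processing gives $Q\rho^2\ge I/2-\ln2$.

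In the quantum case, purify each entry by a qubit in the state $R^{v_j}|+\rangle$. Here $R=\cos\alpha\,\mathrm{Id}+\sin\alpha\,\Gamma$, where $\Gamma$ is the real rotation by $\pi/2$ and $\alpha=\frac12\arcsin\rho$. A query $O$ adds the addressed qubit to the answer register. This reproduces the output distribution on a random $W$.

Now undo the rotation on every input qubit by a change of basis. The initial state becomes independent of $v$. Rotations on unaddressed qubits cancel, so each query becomes $R_v^{-1}OR_v$, where
$$R_v^{\pm1}=\cos\alpha\,\mathrm{Id}\pm\sin\alpha\,\Gamma_v,\qquad\Gamma_v=\sum_{i,j}v_j|i,j\rangle\langle i,j|\otimes\Gamma^{(i,j)}.$$
The operator $\Gamma_v$ is unitary and linear in $v$.

Expand these $2Q$ factors in the final state $\psi_v$. The terms with $l$ copies of $\Gamma_v$ have total norm at most $\binom{2Q}l\rho^l\le(2eQ\rho/l)^l$. For $k=\lceil4eQ\rho\rceil+3$, the terms with $l>k$ therefore have total norm at most $1/8$. The remaining terms form a vector-valued polynomial of degree at most $k$ in $v$. Thus every $\psi_v$ is within $1/8$ of one fixed subspace of dimension at most $(m+1)^k$.

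Let $\Pi$ project onto this subspace. Let $\{M_G\}$ be the final measurement, and put $M_v=\sum_{G\ni v}M_G$. Then $\mathbb E_vM_v\preceq e^{-I}\mathrm{Id}$, so
$$\tfrac12\le\mathbb E_v\langle\psi_v|M_v|\psi_v\rangle\le2\,\mathbb E_v\operatorname{tr}(\Pi M_v)+\tfrac1{32}\le2e^{-I}(m+1)^k+\tfrac1{32}.$$
Hence $k\ge(I-2)/\ln(m+1)$, which proves the claim. ∎

*Proof of Theorem 4(ii) and (iii).* Let $m$ be the largest power of two with $2m\le n$, and let $H$ be an $m\times m$ Hadamard sign matrix. Put $\kappa=1/(2(C_0+2)^2)$ and $\rho=m^{-1/p}/\kappa$. Draw $v,W$ as in Lemma 2, and define
$$A'=\kappa m^{-1/p}\begin{pmatrix}W\\H\end{pmatrix},\qquad b'=m^{-1/p}\begin{pmatrix}\mathbf 1\\0\end{pmatrix}.$$
With probability $1-o(1)$, the matrix $Z=W-\rho\mathbf 1v^\top$ satisfies (7). Assume that it does. The top block of $A'$ is $m^{-2/p}\mathbf 1v^\top+\kappa m^{-1/p}Z$, and $\|H\|_{q\to p}\le m^{1/p}$ by (6). Hence $\|A'\|_{q\to p}\le2$. We use the game $(A'/2,b'/2)$ and take $\epsilon_0=\kappa/2$.

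The feasible point $x^*=m^{-1/q}v$ has $\|A'x^*-b'\|_p\le(C_0+1)\kappa$. So every improper strategy, restricted to its first $m$ coordinates, satisfies
$$\|A'x-b'\|_p\le(C_0+2)\kappa.$$
Since $\|Hx\|_p\ge m^{1/p}\|x\|_2$, the bottom block gives $\|x\|_2\le C_0+2$. Pairing the top block with $m^{-1/q}\mathbf 1\in\mathbb B_q^m$ gives
$$m^{-1/p}v^\top x\ge1-(C_0+2)\kappa-\kappa C_0\|x\|_2\ge\tfrac12 .$$
Thus $v$ belongs to $G_x:=\{v'\in\{\pm1\}^m:v'^\top x\ge m^{1/p}/2\}$. By Hoeffding's inequality, this set has density $\exp(-\Omega(m^{2/p}))$. Output $G_x$ if $\|x\|_2\le C_0+2$, and the empty set otherwise. Lemma 2 proves (ii).

Now suppose $x\in\mathbb B_q^m$. Its $\lfloor m/4^p\rfloor$ largest coordinates in absolute value contribute at most $m^{1/p}/4$ to $v'^\top x$. The others have absolute value $O(m^{-1/q})$, so their squares sum to $O(m^{1-2/q})$. Since $2/p+2/q=2$, Hoeffding's inequality bounds the density of $G_x$ by $e^{-\Omega(m)}$. Lemma 2 proves (iii). ∎

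## Appendix B. Lower Bound for the Value: Proof Details

We first show that adaptivity gains only logarithmic factors in polynomials of the revealed variables.

**Lemma 3.** *Let $Y_1,\dots,Y_M\in[-2,2]$ be independent with mean zero, where $M\ge2$, and write $Y_S=\prod_{e\in S}Y_e$. A deterministic algorithm adaptively reveals a set $E_Q$ of $Q$ of these variables. Let $\mathcal F$ be a family of $l$-element sets such that every $Q$-element set contains at most $V$ members of $\mathcal F$, where $V\ge1$. For any fixed coefficients $|a_S|\le1$,*
$$\mathbb E\Big|\sum_{S\in\mathcal F,\ S\subseteq E_Q}a_SY_S\Big|\le C_l(\log M)^{l/2}\sqrt V ,$$
*where $C_l$ depends only on $l$.*

*Proof.* Let $E_t=\{e_1,\dots,e_t\}$ be the first $t$ revealed indices. For $|R|\le l$, define
$$G_t^R=\sum_{S\in\mathcal F,\ R\subseteq S\subseteq R\cup E_t}a_SY_{S\setminus R},$$
and let $V_t^R$ be the number of terms. If $|R|<l$, both quantities start at zero. They do not change when $e_t\in R$, and otherwise
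$$G_t^R-G_{t-1}^R=Y_{e_t}G_{t-1}^{R\cup\{e_t\}},\qquad V_t^R-V_{t-1}^R=V_{t-1}^{R\cup\{e_t\}}.\tag{8}$$
So $G^R$ is a martingale. Let $B_t^R$ be the sum, up to time $t$, of the squares of the predictable coefficients multiplying the $Y$'s in (8). Hoeffding's lemma shows that $\exp(\theta G_t^R-2\theta^2B_t^R)$ is a supermartingale for every real $\theta$. Hence, for $\lambda,B>0$,
$$\Pr\big[\exists t:\ |G_t^R|\ge\lambda\sqrt B\text{ and }B_t^R\le B\big]\le2e^{-\lambda^2/8}.$$

Choose $\lambda$ so that the right side is $(2M)^{-3l}$. Apply the bound to every $R$ with $|R|<l$ and every $B=\lambda^{2(l-|R|-1)}j$ with $j\in[M^l]$. Except with probability $(2M)^{-l}$, none of these events occurs. In that case we claim that
$$|G_t^R|\le\lambda^{l-|R|}\sqrt{V_t^R}\qquad\text{for all }R,t.$$
This is immediate for $|R|=l$. If it holds for sets of size $|R|+1$, then (8) gives $B_t^R\le\lambda^{2(l-|R|-1)}V_t^R$. The claim for $R$ follows by taking $j=V_t^R$, the case $V_t^R=0$ being trivial.

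Take $R=\emptyset$. Since $|G_Q^\emptyset|\le(2M)^l$ always, its expectation is at most $\lambda^l\sqrt V+1$. ∎

*Proof of Theorem 4(iv).* We may assume $\beta<4/p$. Fix an odd integer $k\ge3$ with $k>2/\beta$, and put
$$m=\lfloor n/(k+1)\rfloor,\qquad\kappa=1/(72C_0k^3),\qquad\rho=m^{-1/p}/\kappa.$$
For large $n$ we have $\rho\le1/2$.

*The instance.* Take layers $L_0,\dots,L_{2k}$ of $m$ vertices each, and join consecutive layers completely. Set $u_i=1$ on $L_0\cup L_{2k}$. On all other vertices, draw $u_i$ independently and uniformly from $[-1,1]$.

For a parameter $\theta\in[-1,1]$, let $\theta_e=\theta$ on the edges between $L_{k-1}$ and $L_k$, and $\theta_e=1$ on the other edges. Given $u$, draw independent signs $W_e$ with means
$$X_e=\rho\,\theta_eu_iu_j,\qquad e=\{i,j\}.$$
Index rows by the even layers and columns by the odd layers. Let $A'$ have entry $\kappa m^{-1/p}W_e$ at each edge and zero elsewhere. Let $b'$ equal $m^{-1/p}/(3k)$ on $L_0\cup L_{2k}$ and zero elsewhere.

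*The value distinguishes $\theta=1$ from $\theta=-1$.* Let $\bar A=\mathbb E[A'\mid u]$, and let $u^{(l)}$ be the restriction of $u$ to $L_l$. With probability $1-o(1)$, we have $\|u^{(l)}\|_1\ge m/3$ for all $l$ and, by (7),
$$\|A'-\bar A\|_{q\to p}\le2kC_0\kappa=1/(36k^2).$$
Assume these bounds. Each of the $2k$ blocks of $\bar A$ has norm at most $1$, so $\|A'\|_{q\to p}\le3k$.

For odd $l$, put $\alpha_l=m^{-1/p}\sum_{j\in L_l}u_jx_j$. The system $\bar Ax=b'$ consists of the $k+1$ equations
$$\alpha_1=\tfrac1{3k},\qquad\alpha_{l-1}+\theta_l\alpha_{l+1}=0\quad(l=2,4,\dots,2k-2),\qquad\alpha_{2k-1}=\tfrac1{3k},$$
where $\theta_{k-1}=\theta$ and the other $\theta_l$ equal $1$. Since $k$ is odd, the middle equations imply $\alpha_{2k-1}=\theta\alpha_1$.

If $\theta=1$, the system has a solution in $\mathbb B_q$. Indeed, each of the $k$ blocks of $x$ can be a multiple of $\mathrm{sgn}(u^{(l)})$ with $\ell_q$ norm at most $1/k$.

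If $\theta=-1$, take any $x$ and put $R=\|\bar Ax-b'\|_p$. Since $m^{-1/p}\|u^{(l)}\|_p\ge1/3$, every equation holds within $3R$. Hence $2/(3k)\le3(k+1)R$, and so $R\ge1/(9k^2)$.

Thus $\min_{x\in\mathbb B_q}\|A'x-b'\|_p$ is at most $1/(36k^2)$ in the first case and at least $3/(36k^2)$ in the second. Dividing $A'$ and $b'$ by $3k$ gives a normalized game whose value, estimated within $\epsilon=1/(200k^3)$, determines $\theta$.

It remains to show that a deterministic algorithm with $Q=\lfloor m^{4/p-\beta}\rfloor$ queries and output $h(W)\in\{\pm1\}$ has advantage $o(1)$, uniformly over algorithms. Randomized algorithms then follow by averaging.

*Expansion over walks.* Let $F$ be the multilinear extension of $h$, so that $\mathbb E[h\mid u]=F(X)$. It suffices to prove that
$$\Delta(\theta):=\frac d{d\theta}\mathbb E_uF(X)=\rho\sum_{i_0\in L_{k-1},\ i_1\in L_k}\mathbb E_u\big[u_{i_0}u_{i_1}\partial_{\{i_0,i_1\}}F(X)\big]$$
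is $o(1)$ uniformly on $[-1,1]$.

Put $\psi_a(t)=(1-t^2)^a/(2^aa!)$ for integers $a\ge0$. Then $\psi_{a+1}'=-t\psi_a$ and $\psi_{a+1}(\pm1)=0$. For uniform $t\in[-1,1]$ and any polynomial $g$, integration by parts gives
$$\mathbb E[t\,\psi_a(t)g(t)]=\mathbb E[\psi_{a+1}(t)g'(t)].\tag{9}$$

Consider a walk $P=(i_0,\dots,i_l)$ with $i_0\in L_{k-1}$, $i_1\in L_k$, and edges $e_1,\dots,e_l$. Let $\mu_i$ count the occurrences of $i$ among $i_1,\dots,i_{l-1}$. Define
$$a_P(u)=u_{i_0}u_{i_l}\prod_{t=2}^l\theta_{e_t}\prod_i\psi_{\mu_i}(u_i),\qquad\Phi(P)=\rho^l\,\mathbb E_u\big[a_P(u)\,\partial_{e_1}\cdots\partial_{e_l}F(X)\big].$$
Then $|a_P|\le1$, and $\Delta(\theta)$ is the sum of $\Phi(P)$ over walks of length one.

Suppose $l<k$ and $i_l\ne i_0$. The vertex $i_l$ is not in an end layer, so (9) applies to $u_{i_l}$. The chain rule yields
$$\Phi(P)=\sum_{j\text{ adjacent to }i_l}\Phi(i_0,\dots,i_l,j).$$
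Extend every walk in this way until it returns to $i_0$ or reaches length $k$. Walks that repeat an edge contribute zero, because $F$ is multilinear. Since the graph is bipartite,
$$\Delta(\theta)=\sum_{l\in\{4,6,\dots,k-1\}\cup\{k\}}\ \sum_{P\in\mathcal P_l}\Phi(P),$$
where $\mathcal P_l$ is a family of walks with $l$ distinct edges, all of them closed when $l<k$.

*Bounding the walks.* Fix $u$ and $\theta$, and put $Y_e=(W_e-X_e)/(1-X_e^2)$. These variables are independent, have mean zero, lie in $[-2,2]$, and satisfy $\mathbb E[W_eY_e]=1$. Let $E_Q$ be the set of queried edges. For a set $S$ of edges,
$$\Big(\prod_{e\in S}\partial_e\Big)F(X)=\mathbb E[hY_S]=\mathbb E\big[hY_S\mathbf 1\{S\subseteq E_Q\}\big].$$
The first equality is checked on monomials. The second holds because, given the transcript, the unqueried variables remain independent with mean zero.

A closed walk of even length, or any walk of odd length, is determined by its oriented edges in positions $1,3,5,\dots$. So any $Q$ edges contain at most $(2Q)^{\lceil l/2\rceil}$ walks of $\mathcal P_l$. Also, at most $l!$ of these walks share an edge set.

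Group the walks by edge set, use $|h|\le1$, apply Lemma 3, and average over $u$. This gives
$$\Big|\sum_{P\in\mathcal P_l}\Phi(P)\Big|=O_k\big((\log m)^{l/2}\rho^lQ^{\lceil l/2\rceil/2}\big).$$
We have $\rho Q^{1/4}\le m^{-\beta/4}/\kappa$ and $Q^{1/4}\le m^{1/2}$. Therefore
$$|\Delta(\theta)|=O_k\Big((\log m)^{k/2}\big(m^{-\beta}+m^{1/2-k\beta/4}\big)\Big)=o(1),$$
because $k>2/\beta$. Estimating the value thus requires more than $Q=\Omega(n^{4/p-\beta})$ queries. ∎
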